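# The Failure Probability of Compressive Sensing with a Chaotic Sequence

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $M\times N$ sensing matrix can be filled, column by column, with every $d$-th term of one orbit of the Logistic map. We determine the probability that $\ell_1$ minimization then misses some $s$-sparse signal. The orbit is exact, its initial state follows the invariant density, and $N/M$ exceeds an absolute constant. For fixed $d$ and $2\le s\le c_dM/\log(eN/s)$, the probability is $2^{-dM}\exp\Theta(M^{2/3}\log^{1/3}(N/M))$. For nonnegative signals the exponent doubles as $M/(s\log(eN/s))\to\infty$. In this limit no fixed $d$ is as reliable as a Gaussian matrix. Writing the same numbers row by row makes failure superexponentially rare: its probability is $\exp(-\Theta(M\sqrt{d\log M}))$ when $s\ge2$, $d\le\log_2M$ and $s\log(eN/s)\le M^{1-a}$ for a fixed $a>0$.**

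***Index Terms*—Compressive Sensing, Logistic Map, Error Exponent, Lacunary Series.**

## I. INTRODUCTION

In Compressive Sensing a sparse vector $v\in\mathbb R^N$ is reconstructed from $M<N$ linear measurements $Av$. When $A$ is drawn at random, its quality depends on how large $M$ must be and on how often the draw is bad.

*Definition 1.1:* A matrix $A$ *recovers* $v$ if $v$ is the unique minimizer of $\|u\|_1$ subject to $Au=Av$. Let $P_s(A)$ be the probability that some $s$-sparse vector is not recovered, and $P_s^+(A)$ the probability that some nonnegative one is not. The *oversampling ratio* is $\rho=M/(s\log(eN/s))$.

Yu, Barbot, Zheng and Sun [13] fill a matrix $\Phi$ column by column with a Logistic orbit sampled at distance $d$. Treating the entries as independent for $d=15$, they argue that for large $\rho$ the Restricted Isometry Property (RIP), and hence recovery, fails with probability about $2e^{-cM}$ at most. Their experiments, like those of [6] for other chaotic systems, show no significant difference from Gaussian matrices.

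For independent entries the recovery threshold is indeed universal [11], but rare events need not be. Large deviations of lacunary sums differ from those of independent sums [1], and the singularity rate of a discrete matrix is set by zero or repeated rows and columns [12], [5]. To our knowledge, the failure exponent of the chaotic matrix, whose entries are continuous but dependent, has not been determined.

This paper shows how far the bound $2e^{-cM}$ can be improved. Under the conditions of Theorems 3.1, 3.2 and 4.1, the answer is as follows.

| Filling | Signals | Failure probability |
|---|---|---|
| by columns, as in [13] | all | $2^{-dM}\exp\Theta_d(M^{2/3}\log^{1/3}(N/M))$ |
| by columns | nonnegative, $\rho\to\infty$ | $2^{-(2d+o(1))M}$ |
| by rows | all, $\rho\ge M^a$ | $\exp(-\Theta_a(M\sqrt{d\log M}))$ |

The leading exponent $d\log2$ is the Lyapunov exponent of the sampled map. The power $2/3$ comes from its critical points, near which two orbits can take different branches and still stay close. The last line shows that the exponential barrier is due to the order of filling.

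Section II establishes four properties of the sequence. Sections III and IV treat filling by columns and by rows, and Section V concludes. Throughout, $c,C>0$ are absolute constants that may change from line to line, subscripts such as $C_d$ show dependence on parameters, and $N\ge C_0M$ for a large absolute constant $C_0$.

## II. STATISTICAL PROPERTIES OF THE SAMPLED ORBIT

Let $z_{n+1}=4z_n(1-z_n)$ and $z_0=\frac12(1-\cos2\pi\theta)$, with $\theta$ uniform on $\mathbb T=\mathbb R/\mathbb Z$. Then $z_0$ has the invariant density. With $Q=2^d$, the sequence of [13] is

$$x_k=1-2z_{kd}=\cos(2\pi Q^k\theta).$$

The base-$Q$ digits of $\theta$, numbered $1,2,\dots$, are independent and uniform. We write $y(t)=(\cos2\pi Q^it)_{0\le i<M}$, so that

$$\|y(t)-y(t')\|_2\le4Q^M|t-t'|.\tag{1}$$

### A. Concentration

The arguments of this subsection are classical for lacunary series; see [14]. A nonempty signed sum of distinct powers of two is nonzero. Hence a product of functions $\cos(2\pi2^k\theta+\phi_k)$ with distinct $k$ has mean zero. Since $e^{bx}\le\cosh b+x\sinh b$ on $[-1,1]$, the sum $S=\sum_k b_k\cos(2\pi2^k\theta+\phi_k)$ satisfies

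$$Ee^{S}\le e^{\|b\|_2^2/2}.\tag{2}$$

Thus $ES^4\le C\|b\|_2^4$, while $ES^2=\|b\|_2^2/2$. The Paley–Zygmund inequality gives an absolute $c_0>0$ with

$$\Pr[|S|>\|b\|_2/2]\ge c_0\qquad(b\ne0).\tag{3}$$

*Lemma 2.1:* Let the entries of an $m\times n$ matrix $X$ be terms $x_k$ with distinct indices. For every unit vector $u$ and $t>0$,

$$\Pr\left[\left|\tfrac2m\|Xu\|_2^2-1\right|\ge t\right]\le4e^{-cm\min(t,t^2)}.$$

*Proof:* We have

$$\|Xu\|_2^2-\frac m2=\frac12\sum_{i,j}u_j^2(2X_{ij}^2-1)+\sum_i\sum_{j\ne l}u_ju_lX_{ij}X_{il}.$$

The first sum is covered by (2), since $2x_k^2-1=\cos(2\pi2^{dk+1}\theta)$. Given $\theta$, draw independent signs $\chi_k$ with means $x_k$. Their products have mean zero, so unconditionally they are independent and uniform. The second sum is the conditional mean of the same expression in the $\chi_k$, which is a sum of $m$ independent centered subexponential variables. By Jensen's inequality its moment generating function is at most $e^{Cm\lambda^2}$ for $|\lambda|\le c$. Chernoff's bound finishes the proof. ∎

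The net argument of [2] now gives the RIP claimed in [13] for every $d\ge1$. We need two other consequences, for $m=M$.

**(U)** If $r\le n$, $r\log(en/r)\le M$ and $K\ge C$, then $\sqrt{2/M}\,\|Xh\|_2\le K\|h\|_2$ for all $r$-sparse $h$, except with probability $e^{-cK^2M}$. This follows from a $1/2$-net with at most $5^r\binom nr\le e^{3M}$ points.

**(L)** If $n\ge C_0M/3$, then $XX^T\succeq(n/4)I$ with probability at least $0.99$. This follows by applying the lemma to $X^T$ on a $1/4$-net. On this event, whenever $\|X'-X\|\le\sqrt n/6$, every $y\in\mathbb R^M$ equals $X'w$ for some $w$ with $\|w\|_1\le\sqrt n\|w\|_2\le3\|y\|_2$.

### B. Two nearby orbits

*Lemma 2.2:* Let $\Delta=y(t)-y(t')$. In (a) and (b), $t$ and $t'$ are independent and uniform.

(a) If $1\le R\le\sqrt{M/8}$, then $\Pr[\|\Delta\|_2\le R]\le Q^{-M}\exp(C_d(MR)^{2/3})$.

(b) Let $l\ge1$ be an integer with $16Q^l\le M$. With probability at least $Q^{-M-l}\exp(MQ^{-l}/32)$, both $\|\Delta\|_\infty\le5Q^{-l}$ and $\|\Delta\|_2^2\le5MQ^{-3l}$.

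(c) Given $d$ and $\zeta>0$, there is $\zeta'>0$ such that, for all large $M$ and all $t,t'$, the bound $\|\Delta\|_2\le\zeta'\sqrt M$ implies $\|\Delta\|_1\le\zeta\sqrt M\|\Delta\|_2$.

*Proof:* Put $\alpha=t-t'$ and $\beta=t+t'$. In (a) and (b) these are independent and uniform on $\mathbb T$. Let $a_i,b_i$ be the distances of $Q^i\alpha,Q^i\beta$ from the integers. Since $|\Delta_i|=2\sin(\pi a_i)\sin(\pi b_i)$,

$$8a_ib_i\le|\Delta_i|\le20a_ib_i.\tag{4}$$

(a) Run time backward. Given the values at time $i+1$, each of $Q^i\alpha,Q^i\beta$ is independently uniform on $Q$ preimages. One preimage *contracts*, dividing the distance by $Q$. The others have distance at least $1/(2Q)$. Set

$$\epsilon=(R^2/M)^{1/3}\le\tfrac12,\qquad\lambda=4Q^4/\epsilon^2,\qquad U(a)=(1+a^2/\epsilon^2)^{-1/2},$$

and $V_i=U(a_i)+U(b_i)$, $W_i=e^{-\lambda a_i^2b_i^2}$. Write $a=a_{i+1}$, $b=b_{i+1}$. There are three cases.

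1) Both contract: the probability is $Q^{-2}$, and $W_iV_i\le U(a/Q)+U(b/Q)$.
2) Only the first contracts: the probability is $(Q-1)/Q^2$, $W_i\le e^{-a^2/\epsilon^2}\le U(a)^2$, and $V_i\le U(a/Q)+2Q\epsilon$. The case of only the second is symmetric.
3) Neither contracts: $W_i\le U(a)$ and $V_i\le4Q\epsilon$.

Concavity of the square root gives

$$\frac{U(a)}{U(a/Q)}=\sqrt{Q^{-2}+(1-Q^{-2})U(a)^2}\ge Q^{-1}+(1-Q^{-1})U(a)^2.$$

Adding the cases, the conditional mean of $W_iV_i$ is at most $Q^{-1}(1+5Q^2\epsilon)V_{i+1}$. Since $2\epsilon\le V_i\le2$, iteration yields

$$E\prod_{i<M}W_i\le\epsilon^{-1}Q^{-M}e^{5Q^2\epsilon M}.$$

If $\|\Delta\|_2\le R$, the product is at least $e^{-\lambda R^2}$. Markov's inequality proves (a), because $\epsilon M=R^2/\epsilon^2=(MR)^{2/3}$.

(b) Let $\ell=16Q^l$ and $m=\lfloor M/\ell\rfloor$. For $1\le k\le m$, choose an integer $p_k$ in the first half of the block $((k-1)\ell,k\ell]$. Put $p_0=0$ and $p_{m+1}=M$. For each $0\le k\le m$, require that $\alpha$ (for even $k$) or $\beta$ (for odd $k$) have zero digits on $(p_k,p_{k+1}+l]$ and, if $k\ge1$, a nonzero digit at $p_k$.

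No digit is constrained twice, so this event has probability $Q^{-M-(m+1)l}(1-1/Q)^m$. Different choices give disjoint events, because $p_k$ is the position of the last nonzero digit of the relevant number in block $k$. The $(8Q^l)^m$ events have total probability at least $Q^{-M-l}4^m$, and $m\ge MQ^{-l}/32$.

On each event, (4) gives $|\Delta_i|\le10Q^{i-p_{k+1}-l}$ for $p_k\le i<p_{k+1}$. Hence $\|\Delta\|_\infty\le5Q^{-l}$ and $\|\Delta\|_2^2\le34(m+1)Q^{-2l}\le5MQ^{-3l}$.

(c) Cut the indices into windows of length $L\le M$, the last possibly shorter. Call a window good if $|\Delta_i|\le Q^{-2L}$ at its first index. There one distance, say $a_i$, is at most $Q^{-L}/2$, so it is multiplied by $Q$ at every step of the window.

In a good window, mark the last index and those with $b_i\ge1/(2Q)$. At an unmarked index, $a_{i+1}b_{i+1}=Q^2a_ib_i$. So $\sum a_ib_i$ is at most twice the sum over marked indices. If $i^*$ is the last index with $b_i\ge1/(2Q)$, all such indices together contribute at most $a_{i^*}\le2Qa_{i^*}b_{i^*}$. By (4), $\sum|\Delta_i|\le13Q\max|\Delta_i|$ on the window.

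At most $Q^{4L}\zeta'^2M$ windows are not good. By Cauchy–Schwarz,

$$\|\Delta\|_1\le\left(13Q\sqrt{2/L}+\sqrt L\,Q^{2L}\zeta'\right)\sqrt M\,\|\Delta\|_2.$$

Choose $L$ large and then $\zeta'$ small. ∎

### C. Linear relations between orbits

We next show that other linear relations are much less likely than a coincidence of two orbits. As in [5], we set aside the elementary vectors

$$\mathcal E=\{\pm e_j,\ (\pm e_j\pm e_k)/\sqrt2:\ j\ne k\}.$$

We use Evertse's theorem [4]: for nonzero complex $a_1,\dots,a_k$, the equation $\sum a_i\xi_i=1$ has at most $(k+1)^{3(k+1)^2}$ solutions in roots of unity with no vanishing subsum.

*Lemma 2.3:* Given $d$ and $\gamma,\eta>0$, there are $\epsilon>0$ and $M_0$ with the following property. If $M\ge M_0$, the $t_j$ are independent and uniform, and $h$ is a unit vector at distance at least $\gamma$ from $\mathcal E$, then

$$\Pr\Big[\big\|\textstyle\sum_jh_jy(t_j)\big\|_1\le\epsilon M\Big]\le Q^{-(2-\eta)M}.$$

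*Proof:* Fix $n\ge3$. Let $Z_j=\cos(2\pi(u_j+m_j)/n)$, with arbitrary $u_j\in[0,1]$ and independent $m_j$ uniform modulo $n$.

1) **Atoms.** Suppose that $h_1h_2\ne0$, and that $b\neq0$ or $|h_1|\ne|h_2|$. We claim that $h_1Z_1+h_2Z_2=b$ has at most $C$ solutions $(m_1,m_2)$. The equation reads

$$a\xi+\bar a\xi^{-1}+a'\omega+\bar a'\omega^{-1}=b,$$

where $\xi,\omega$ are $n$-th roots of unity, $|a|=|h_1|/2$ and $|a'|=|h_2|/2$. Each of $\xi,\omega$ determines the other up to two choices.

If $b\ne0$, a minimal subsum equal to $b$ has no vanishing subsum, so Evertse's theorem leaves boundedly many values for $\xi$ or $\omega$. If $b=0$, then

$$-(\bar a/a)\xi^{-2}-(a'/a)\omega\xi^{-1}-(\bar a'/a)\omega^{-1}\xi^{-1}=1.$$

As $|a'|\ne|a|$, a minimal subsum equal to $1$ contains the first term or both of the others. Either way $\xi^2$ takes boundedly many values. This proves the claim.

If $h_1h_2h_3\ne0$, condition on $Z_3$. The exceptional value $b=0$ occurs with probability at most $2/n$, and then the equation holds with probability at most $2/n$. Thus, for an absolute $C_1\ge1$, all atoms of $h_1Z_1+h_2Z_2+h_3Z_3$ have mass less than $C_1/n^2$. The same holds when $h_3=0$ and $|h_1|>|h_2|>0$.

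2) **Compactness.** There is $\tau=\tau(n,\gamma)>0$ such that, for all phases $u_j$ and all $h$ in the lemma, of any length,

$$\Pr\big[|\textstyle\sum_jh_jZ_j|\le\tau\big]\le C_1/n^2.\tag{5}$$

Otherwise take counterexamples with $\tau\to0$ and $|h_1|\ge|h_2|\ge\cdots$. Along a subsequence the first three coefficients and phases converge, and $W=\sum_{j>3}h_jZ_j$ converges in law. The limit of the whole sum has an atom of mass at least $C_1/n^2$ at zero.

Since $W$ is independent of the first three terms, part 1 forces $h_3\to0$. By Lindeberg's theorem the limit of $W$ is then Gaussian, with variance $(1-h_1^2-h_2^2)/2$ in terms of the limiting coefficients. This variance must vanish. The distance from $\mathcal E$ now gives $|h_1|>|h_2|>0$ in the limit, contradicting part 1.

3) **Iteration.** Take $n=Q^L$ with $n^2\ge C_1$. Given $(Q^{i+L}t_j)_j$, the variables $\cos(2\pi Q^it_j)$ have the form $Z_j$. So (5) applies successively, backward in time, to the $J=\lceil M/L\rceil$ coordinates $i=0,L,2L,\dots$. On the event in the lemma, at most $\epsilon M/\tau$ of them exceed $\tau$ in modulus. Its probability is therefore at most

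$$2^J(C_1Q^{-2L})^{J-\epsilon M/\tau}\le(2C_1)^JQ^{-2M+2L\epsilon M/\tau}.$$

Choose $L$ large and then $\epsilon$ small. ∎

### D. Small values along one orbit

For a Hadamard lacunary series $f$, Nazarov proved that all powers of $\log|f|$ are integrable (see [10]). We need the sharp small-ball rate, including its dependence on $d$. The strategy of repeatedly enlarging the set where $f$ is small comes from [8], [9].

We use the Turán–Nazarov inequality [8]. If $g$ is a sum of $n$ exponentials with real frequencies, and $E$ is a subset of positive measure of an interval $J$, then

$$\sup_J|g|\le(C|J|/|E|)^{n-1}\sup_E|g|.\tag{6}$$

By passing to a limit, $g$ may contain a polynomial of degree less than $k$, counted as the frequency zero repeated $k$ times.

*Lemma 2.4:* Let $f(t)=\sum_{j\ge0}v_j\cos(2\pi Q^jt)$ be a finite sum with $\|v\|_2=1$. For $0<\epsilon<1/2$ and $L=\log(1/\epsilon)$,

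$$\Pr[|f(\theta)|\le\epsilon]\le C\exp\big(-c\min\{L,\sqrt{dL}\}\big).$$

*Proof:* Let $E_\tau=\{|f|\le\tau\}$ and $k=\max\{k_0,\lceil\sqrt{L/\log Q}\rceil\}$, where the absolute constant $k_0$ is fixed below. We first prove the following, for absolute constants $\kappa\in(0,c_0/4)$ and $C_2$.

*Claim:* If $\tau\ge\epsilon$ and $E_\tau$ has density at least $1-\kappa$ in a dyadic interval $I$, then $E_{e^{C_2k}\tau}$ has density at least $1-\kappa/2$ in the parent of $I$.

1) **Splitting.** Rescale $I$ to $[0,1]$, so that its parent lies in $J=[-1,3]$. The frequencies become $\lambda_j=Q^j|I|$, which are powers of two. Replace each term with $\lambda_j\le Q^{-k}/40$ by its Taylor polynomial of degree $k-1$. On $J$ this changes $f$ by at most $2(6\pi/40)^kQ^{-k^2}\le\epsilon$.

Let $\Lambda_0=2^{k+10}$ and $\Lambda_1=2^{2k+15}$. Write the modified function as $g_0+g_1+g_2$, according as the frequency is below $\Lambda_0$, in $[\Lambda_0,\Lambda_1)$, or at least $\Lambda_1$. The function $g=g_0+g_1$ has $n\le7k+44\le\Lambda_0$ exponentials.

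Let $\sigma$ be the $\ell_2$ norm of the coefficients of $g_2$. By Chebyshev's inequality, $|g|\le2\tau+2\sigma$ on at least half of $[0,1]$. So (6) gives

$$G:=\sup_J|g|\le e^{Ck}(\tau+\sigma).\tag{7}$$

2) **Derivatives of $g_0$.** Let $T_\eta$ be translation by $\eta$, and let $\lambda>0$ be a frequency of $g_1$. For every other frequency $\mu$ of $g$, with multiplicity, apply $\frac12(T_\eta-e^{2\pi i\mu\eta})$ with $\eta=1/(2|\lambda-\mu|)\le1/n$. These operators do not increase suprema, and their shifts total at most $1$. Together they remove all frequencies except $\lambda$, and preserve the modulus of its coefficient. Hence each of the at most $k+5$ cosine coefficients of $g_1$ is at most $2G$ in modulus, and $\sup_J|g_0|\le(2k+11)G$.

Now let $T=T_{1/(32\Lambda_0)}$ act on the span of the exponentials and monomials in $g_0$. Its eigenvalues $z_i$ have modulus $1$ and lie within $1/4$ of $1$, and differentiation equals $32\Lambda_0\log T$. For an integer $q\ge1$, Newton interpolation gives

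$$(\log T)^q=\sum_{l}\nu_l\prod_{i<l}(T-z_i),\qquad \nu_l=\frac1{2\pi i}\oint_{|z-1|=1/2}\frac{(\log z)^q\,dz}{\prod_{i\le l}(z-z_i)}.$$

There are at most $n$ terms, and $|\nu_l|\le4^l$. Therefore, with $C$ independent of $q$ and $k_0$,

$$\sup_{[0,2]}|g_0^{(q)}|\le(32\Lambda_0)^q8^n\sup_J|g_0|\le(32\Lambda_0)^qe^{Ck}(\tau+\sigma).\tag{8}$$

3) **The high frequencies.** Fix an absolute $q$ such that $2^{-kq}e^{Ck}\le1/4$ for all $k\ge1$, with $C$ as in (8). Then put $\kappa=c_0/(4q+4)$, and take $k_0$ so large that $q/\Lambda_1\le c_0/4$.

Let $0\le\eta\le1/\Lambda_1$. The points $t,t+\eta,\dots,t+q\eta$ all lie in $E_\tau\cap[0,1]$ for a set of $t$ of measure greater than $1-c_0$. For these $t$, (8) and $32\Lambda_0/\Lambda_1=2^{-k}$ give

$$|(T_\eta-1)^q(g_1+g_2)(t)|\le2^{q+1}\tau+\tfrac14(\tau+\sigma).$$

The left side is the modulus of a sum as in (3), with coefficients $b_j=v_j(2\sin\pi\lambda_j\eta)^q$. So $\|b\|_2$ is at most twice the right side. The mean of $\|b\|_2^2$ over $\eta$ is at least $\binom{2q}q\sigma^2\ge\sigma^2$. Hence $\sigma\le2^{q+2}\tau+\frac12(\tau+\sigma)$, that is, $\sigma\le C\tau$. Now (7), and Chebyshev's inequality for $g_2$ on the parent, prove the Claim.

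4) **Enlargement.** Let $\epsilon\le\tau\le1/2$. By (3), $|E_\tau|<1-\kappa$. The maximal dyadic intervals in which $E_\tau$ has density at least $1-\kappa$ cover it up to a null set. In their parents its density is below $1-\kappa$. The maximal ones among these parents are disjoint, so the Claim gives

$$|E_{e^{C_2k}\tau}|\ge\frac{1-\kappa/2}{1-\kappa}\,|E_\tau|.$$

Starting from $\tau=\epsilon$, this can be applied at least $(L-\log2)/(C_2k)$ times. Thus $|E_\epsilon|\le Ce^{-cL/k}$, which is the stated bound. ∎

## III. CHAOTIC MATRIX FILLED BY COLUMNS

The matrix of [13] is

$$\Phi_{ij}=\sqrt{2/M}\;x_{i+Mj},\qquad0\le i<M,\quad0\le j<N.$$

Its column $j$ is $\sqrt{2/M}\,y(\theta_j)$, where $\theta_j=Q^{jM}\theta$.

*Theorem 3.1:* For each $d\ge1$ there are $c_d,C_d>0$ such that, if $N\ge C_0M$, $s\ge2$ and $\rho\ge C_d$, then

$$\exp\Big(c_dM^{2/3}\log^{1/3}\tfrac NM\Big)\le2^{dM}P_s(\Phi)\le\exp\Big(C_dM^{2/3}\log^{1/3}\tfrac NM\Big).$$

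The lower bound already holds for the single signal $e_0-e_2$.

*Theorem 3.2:* For $d\ge1$ and $\eta>0$, if $N\ge C_0M$, $s\ge1$ and $\rho\ge C_{d,\eta}$, then

$$c\,2^{-2dM}\le P_s^+(\Phi)\le2^{-(2-\eta)dM}.$$

*Remark 3.3:* RIP of order $2s$ with constant below $\sqrt2-1$ implies recovery [3], so the lower bound in Theorem 3.1 also limits such RIP guarantees. Two given columns of a Bernoulli matrix coincide with probability $2^{-M}$. By Theorem 3.2, on nonnegative signals and for large $\rho$, the chaotic matrix is exponentially more reliable than the Bernoulli matrix, even at $d=1$.

We recall two standard facts, used for instance in [3]. If $A$ does not recover an $s$-sparse $v$ with support $S$, there is a unit vector $h$ with

$$Ah=0,\qquad\sum_{i\in S}\operatorname{sgn}(v_i)h_i+\|h_{S^c}\|_1\le0,\qquad\|h\|_1\le2\|h_S\|_1\le2\sqrt s.\tag{9}$$

Next, suppose $\|Au\|_2\le K\|u\|_2$ for $r$-sparse $u$, and let $w^0$ retain the $r$ entries of $w$ of largest modulus. Splitting the rest into decreasing blocks of size $r$ gives

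$$\|w-w^0\|_2\le\|w\|_1/\sqrt r,\qquad\|A(w-w^0)\|_2\le K\|w\|_1/\sqrt r.\tag{10}$$

Put $\|y\|_*=\|y\|_1/\sqrt M\le\|y\|_2$ and $\mathcal D=\{(e_k-e_j)/\sqrt2:j\ne k\}$.

*Lemma 3.4:* There is $K=K_d$ such that, for all $\gamma,\eta>0$, there are $\epsilon,\delta\in(0,1)$ with the following property. Let $1\le r\le N$ and $r\log(eN/r)\le\delta M$. Except with probability $Q^{-(2-\eta)M}$, every $r$-sparse unit vector $h$ has $\|\Phi h\|_2\le K$, and those with $\operatorname{dist}(h,\mathcal D)\ge\gamma$ have $\|\Phi h\|_*\ge\epsilon$.

*Proof:* Note that $M\ge1/\delta$ is large. By (U), choose $K$ so that the upper bound fails with probability at most $Q^{-2M}$.

Down a column the sequence evolves by the Chebyshev polynomial $F$ of degree $Q$, which is even and has $|F(0)|=1$. Hence $|x|+|F(x)|$ and

$$|x+x'|+|F(x)+F(x')|+|F(F(x))+F(F(x'))|$$

never vanish on $[-1,1]^2$. It follows that $\|\Phi e\|_*\ge c_d$ for every $e\in\mathcal E\setminus\mathcal D$ and every $\theta$. We may assume $\gamma<1/2$ and $K\gamma\le c_d/2$. If $\|h-e\|_2<\gamma$ for such an $e$, then $h-e$ is $r$-sparse and $\|\Phi h\|_*\ge c_d/2$.

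It remains to treat $h$ at distance at least $\gamma$ from $\mathcal E$. Let $t_j$ consist of the first $M$ digits of $\theta_j$, followed by fresh random digits. The $t_j$ are independent and uniform. Let $\Phi'$ have columns $\sqrt{2/M}\,y(t_j)$. By (1), $\|(\Phi-\Phi')h\|_2\le6\sqrt{r/M}\le6\sqrt\delta$.

By Lemma 2.3, choose $\epsilon\le c_d/2$ so that $\Pr[\|\Phi'h\|_*\le3\epsilon]\le Q^{-(2-\eta/2)M}$ for each such $h$. On each support take an $\epsilon/K$-net of these vectors. There are at most $\binom Nr(3K/\epsilon)^r$ net points in total. For small $\delta$ this is at most $Q^{\eta M/4}$, and $6\sqrt\delta\le\epsilon$. The union bound finishes the proof. ∎

*Proof of Theorems 3.1 and 3.2:* We show first that failure forces two nearly equal columns, and then that such columns cause failure.

1) **Structure of a failure.** Apply Lemma 3.4 with $\gamma_1=1/10$ to obtain $\epsilon_1,\delta_1$. Take $\zeta'$ from Lemma 2.2(c) for $\zeta=\epsilon_1/(8K)$. Apply Lemma 3.4 again, with $\gamma_2$ so small that $2K\gamma_2\le\min(\epsilon_1/4,\zeta')$, to obtain $\epsilon_2,\delta_2$.

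Let $\delta=\min(\delta_1,\delta_2)$, and let $r\le N/2$ be the largest integer with $2r\log(eN/2r)\le\delta M$. Then $2r\ge\delta\rho s-2$. For large $\rho$, the ratio $s/r$ is therefore as small as we wish, and $r\ge c_{d,\eta}M/\log(N/M)$. Assume that both conclusions of Lemma 3.4 hold at sparsity $2r$. This excludes probability at most $2Q^{-(2-\eta)M}$.

Suppose recovery fails, and take $h$ from (9). By (10), $\|h^0\|_2$ is close to $1$ and $\|\Phi h^0\|_2\le2K\sqrt{s/r}$. So $h^0/\|h^0\|_2$ is within $\gamma_2$ of some $g=(e_k-e_j)/\sqrt2$, and $\|\Phi g\|_2\le2K\gamma_2$. Put $z=\Phi(e_k-e_j)$. Lemma 2.2(c) gives

$$\|z\|_*\le\zeta\|z\|_2.\tag{11}$$

We claim that every $r$-sparse unit vector $u$ with $u_k=0$ has $\|\Phi u\|_*\ge\epsilon_1/4$. Otherwise consider $g\cos\phi+u\sin\phi$ for $0\le\phi\le\pi$. Its norm exceeds $1/2$, since $|\langle g,u\rangle|\le1/\sqrt2$, and its image has $*$-norm below $\epsilon_1/2$. After normalization we get a path from $g$ to $-g$ that stays within $1/10$ of $\mathcal D$. This is impossible, because distinct points of $\mathcal D$ are at least $1$ apart.

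Write $h=a(e_k-e_j)+w$ with $w_k=0$, so that $\Phi w=-az$. Put $b=\|w\|_1/\sqrt r$. The claim, (10) and (11) give

$$\frac{\epsilon_1}4\|w^0\|_2-Kb\le\|\Phi w\|_*\le\zeta\|\Phi w\|_2\le\frac{\epsilon_1}8(\|w^0\|_2+b).$$

Hence, with $C'$ depending only on $K$ and $\epsilon_1$,

$$\|w\|_2\le C'\|w\|_1/\sqrt r,\qquad\|\Phi w\|_2\le C'\|w\|_1/\sqrt r.\tag{12}$$

2) **Upper bounds.** By (9) and (12), for small $s/r$,

$$\|w\|_1\le2|a|+2\|h_S\|_1\le6|a|+2\sqrt s\|w\|_2\le6|a|+\tfrac12\|w\|_1.$$

Thus $\|w\|_1\le12|a|$ and $a\ne0$. Then (12) gives $\|z\|_2\le12C'/\sqrt r$.

Take $\eta=1/2$. By (1), the independent $t_j,t_k$ of Lemma 3.4 satisfy $\|y(t_k)-y(t_j)\|_2\le R$, where $R=C_d\sqrt{\log(N/M)}$. Since $\log N\le M/\rho$, Lemma 2.2(a) applies for large $\rho$. It gives

$$P_s(\Phi)\le2Q^{-3M/2}+N^2Q^{-M}\exp\big(C_dM^{2/3}\log^{1/3}(N/M)\big).$$

The factor $N^2$ is absorbed because $1\le\log(N/M)\le M$. This is the upper bound of Theorem 3.1.

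Now suppose the signal is nonnegative, and let $S'=S\cup\{j,k\}$. By (9), $\sum_{S'}h_i+\|h_{S'^c}\|_1\le0$. The same inequality holds for $w$, because $a$ cancels. Therefore $\|w\|_1\le2\sqrt{s+2}\,\|w\|_2\le\frac12\|w\|_1$. So $w=0$ and $z=0$. Two columns are exactly equal for only finitely many $\theta$. Hence $P_s^+(\Phi)\le2Q^{-(2-\eta)M}$, and replacing $\eta$ by $\eta/2$ gives the upper bound of Theorem 3.2.

3) **Representing a small vector.** For even $j$, let $t_j$ now consist of the first $2M$ digits of $\theta_j$, followed by fresh digits. These are independent and uniform, and $\|y(t_j)-y(\theta_j)\|_2\le4Q^{-M}$. Let $X$ and $Y$ have columns $y(\theta_j)$ and $y(t_j)$ respectively, for the $n\ge N/3$ even indices $j\ge4$. The pair $(X,Y)$ is independent of $(t_0,t_2)$.

Let $B=1000$. Fix $y$ with

$$\|y\|_\infty\le1/B,\qquad\|y\|_2^2\le B^{-2}\log(N/M).\tag{13}$$

We claim that, with probability at least $1/2$, the event in (L) holds and $y=Xw$ for some $w$ with $\|w\|_1\le1/8$. For independent entries, uniform statements of this kind are in [7].

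Let $y'$ retain either the even or the odd coordinates of $y$. Form the Riesz product $\Pi(t)=\prod_i(1+By_i'\cos2\pi Q^it)\ge0$. The frequencies present have ratios at least $4$. So their signed sums are distinct, and a signed sum of two or more is never a power of $Q$. Consequently

$$E\Pi=1,\qquad E[\Pi(t)y(t)]=By'/2,\qquad E\Pi^2\le e^{B^2\|y'\|_2^2/2}\le N/M.$$

The vector $w'_j=2\Pi(t_j)/(Bn)$ thus has $E\|w'\|_1=2/B$ and $E\|Yw'-y'\|_2^2\le12/B^2$. Adding the two parities gives $w''$ with

$$E\big[\|w''\|_1+3\|Xw''-y\|_2\big]\le28/B$$

for large $M$. With probability at least $3/4$ the bracket is at most $1/8$. Correcting the residual by (L) proves the claim.

4) **Lower bounds.** Let $l$ be the least integer with $5MQ^{-3l}\le B^{-2}\log(N/M)$. Then

$$\rho^{1/3}\le Q^l\le C_d(M/\log(N/M))^{1/3}.$$

For large $\rho$, Lemma 2.2(b) applies and shows that $y(t_0)-y(t_2)$ satisfies (13) with probability at least $Q^{-M}\exp(c_dM^{2/3}\log^{1/3}(N/M))$.

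Condition on such $t_0,t_2$, apply part 3, and correct the remaining error, of norm at most $8Q^{-M}$, by (L). With probability at least $1/2$ we obtain $\Phi(e_0-e_2)=\Phi w$ with $\|w\|_1\le1/4$. So $e_0-e_2$ is not recovered, which completes Theorem 3.1.

Finally, $y(1/3)=-\frac12y(0)$. With probability $cQ^{-2M}$, both $|t_0-1/3|$ and $|t_2|$ are at most $Q^{-M}/100$. On the independent event in (L), (1) then gives $\Phi e_0=\Phi(-\frac12e_2+w)$ with $\|w\|_1<1/2$. So $e_0$ is not recovered, which completes Theorem 3.2. ∎

*Remark 3.5:* The same argument with the event $|t_0-t_2|\le Q^{-M}/100$ gives $P_s(\Phi)\ge c\,2^{-dM}$ for all $d$, all $s\ge2$ and $M\ge C$, with absolute constants. A Gaussian matrix has $P_s\le\rho^{-cM}$ for $\rho\ge C$ (Remark 4.2). Matching it therefore requires $d\ge c\log\rho$.

## IV. CHAOTIC MATRIX FILLED BY ROWS

Two columns of $\Phi$ are nearly equal as soon as two blocks of about $M$ digits agree. To avoid this, write the same sequence along the rows:

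$$\Psi_{ij}=\sqrt{2/M}\;x_{j+Ni}.$$

*Theorem 4.1:* Let $N\ge C_0M$ and $\rho\ge C$. For every $d\ge1$,

$$P_s(\Psi)\le\exp\big(-cM\min\{\log\rho,\sqrt{d\log\rho}\}\big).$$

If also $s\ge2$ and $d\le\log_2M$, then

$$P_s(\Psi)\ge\exp\big(-CM\sqrt{d\log M}\big).$$

In particular, the two exponents then have the same order when $\rho\ge M^a$ for a fixed $a>0$.

*Proof:* Put $f_h(t)=\sum_jh_j\cos(2\pi Q^jt)$ and $\vartheta_i=Q^{iN}\theta$. Then $(\Psi h)_i=\sqrt{2/M}\,f_h(\vartheta_i)$.

1) **Upper bound.** Let $\epsilon=\rho^{-1/8}$, $K=1/\epsilon$ and $r=\lceil36s\epsilon^{-4}\rceil$. Then $r\log(eN/r)\le37M/\sqrt\rho$.

For even $i$, let $t_i$ consist of the first $2N$ digits of $\vartheta_i$, followed by fresh digits. These are independent and uniform, and $|f_h(t_i)-f_h(\vartheta_i)|\le4Q^{-N}\le\epsilon$ for unit $h$. If $\|\Psi h\|_2\le2\epsilon$, fewer than $M/4$ rows have $|f_h(\vartheta_i)|>3\epsilon$. So at least $M/4$ even rows have $|f_h(t_i)|\le4\epsilon$. By Lemma 2.4,

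$$\Pr[\|\Psi h\|_2\le2\epsilon]\le2^Mp^{M/4},\qquad p=Ce^{-c\min\{\log\rho,\sqrt{d\log\rho}\}}.$$

Take an $\epsilon^2$-net of the unit vectors on each support of size $r$. There are at most $\binom Nr(3/\epsilon^2)^r\le e^M$ points in total. Together with (U), this gives $\epsilon\le\|\Psi h\|_2\le K$ for all $r$-sparse unit $h$, except with probability

$$(2e)^Mp^{M/4}+e^{-c\rho^{1/4}M}.$$

For large $\rho$ this is within the stated bound. Outside this event, a vector $h$ as in (9) would have $\|h^0\|_2\ge2/3$ and $\|\Psi h^0\|_2\le\epsilon/3$ by (10), which is a contradiction.

2) **Lower bound.** As in the example of [9], we use a sum with a zero of high order. Let $k=\lceil\sqrt{\log M/\log Q}\rceil$, and define $h$ by

$$H(z)=\sum_jh_jz^j=\prod_{l=0}^{k-1}(1-zQ^{-2l}).$$

Then $H(Q^{2m})=0$ for $0\le m<k$, and $|H(Q^{2m})|\le Q^{2mk}$ for $m\ge k$. For $0\le t\le Q^{-2k}$,

$$|f_h(t)|=\Big|\sum_{m\ge k}\frac{(-1)^m(2\pi t)^{2m}}{(2m)!}H(Q^{2m})\Big|\le e^{2\pi}Q^{-2k^2}\le e^{2\pi}M^{-2}.$$

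Condition on the first $2k$ digits of every $\vartheta_i$ being zero. Since $Q\le M$, this event has probability $Q^{-2kM}\ge\exp(-4M\sqrt{d\log M})$.

The conditional law arises from a uniform $\theta$ by setting those digits to zero. This changes $x_{j+Ni}$ by at most $2\pi Q^{-N/2}$ when $2k\le j<N/2$. Apply (L) to these columns. With conditional probability at least $0.99$, we have $\Psi h=\Psi w$ for some $w$ with $\|w\|_1\le3e^{2\pi}M^{-3/2}<1$.

Let $v=h_0e_0+h_1e_1$. Then $\|v\|_1\ge2$, while $\|h\|_1=H(-1)\le2e^{1/3}<3$. The vector $w-(h-v)$ has the same measurements as $v$ and has $\ell_1$ norm less than $2$. So $v$ is not recovered. ∎

*Remark 4.2:* For a Gaussian matrix, part 1 holds with $p=C\epsilon$. This gives the standard bound $P_s\le\rho^{-cM}$ used in Remark 3.5.

## V. CONCLUSION

For an exact Logistic orbit, any sampling distance gives the RIP with the optimal order of measurements, but the distance fixes the reliability of recovery. With the column filling of [13], fixed $d$, $s\ge2$ and large oversampling, the failure probability is $2^{-dM}$ times a correction whose logarithm has order $M^{2/3}\log^{1/3}(N/M)$. Its dominant cause is a pair of nearly equal columns. Nonnegative signals escape this cause, and their exponent tends to twice the value as the oversampling grows. Filling by rows makes failure superexponentially rare as $\rho\to\infty$, even for $d=1$. The constants in the upper bounds of Section III come from a compactness argument and are not explicit, and finite-precision orbits are not covered.
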